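\documentclass[smallextended,envcountsect]{svjour3}

\usepackage{amsmath,amssymb}

\smartqed

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Hi}{{\mathbb H}}
\newcommand{\Pc}{{\mathcal P}}

\newcommand{\fix}{{\rm fix\,}}
\newcommand{\cl}{{\rm cl\,}}
\newcommand{\dist}{{\rm dist}}

\begin{document}

\title{Approximate fixed points of affinely compact maps and quasiequilibrium problems on noncompact sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Affinely compact maps and quasiequilibrium problems}

\institute{}

\maketitle

\begin{abstract}
Call a map affinely compact if its graph is covered by the graphs of a norm compact family of continuous affine maps.
We prove that, in any Banach space, a continuous affinely compact self-map of a bounded closed convex set with nonempty interior has approximate fixed points.
Families of constant maps give the compact maps of Schauder's theorem; in general no Fredholm, contraction or monotonicity condition is imposed on the linear parts.
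We deduce that approximate solutions exist for every quasiequilibrium problem in a Hilbert space whose bifunction is quadratic, concave in the second variable and nonpositive on the diagonal, and whose domain and constraint sets are nonempty, bounded and described by finitely many convex quadratic inequalities.
Under a uniform Slater condition the approximate solutions can be taken feasible.
Exact solutions need not exist, and the result is false if the bifunction, or just one constraint, is cubic.
\end{abstract}
\keywords{Quasiequilibrium problems \and Approximate solutions \and Approximate fixed points \and Semi-Fredholm operators \and Generalized Nash equilibria}

\section{Introduction}\label{sect:introduction}

Variational inequalities, saddle point problems and Nash games can all be written as the inequality of Ky Fan \cite{Fa72}, also known as the equilibrium problem \cite{BlOe94}.
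When the feasible set moves with the unknown one speaks of a quasiequilibrium problem, a format which also covers quasivariational inequalities and generalized games.

For compact subsets of $\R^n$, Cubiotti \cite{Cu95,Cu97} obtained solutions assuming that the constraint map is lower semicontinuous and has a closed set of fixed points.
Georgiev and Pardalos \cite{GePa11} stated that feasible $\varepsilon$-solutions exist on compact subsets of a Banach space even without this closedness.
Castellani and Giuli \cite{CaGi16} disproved the statement, and recovered approximate solutions of a different kind by enlarging the constraint sets.
They later obtained exact solutions on compact subsets of metric vector spaces under further assumptions \cite{CaGi20}.

In infinite dimension norm compactness excludes even a ball.
The usual remedy is to use the weak topology, at the price of weak semicontinuity or pseudomonotonicity in the sense of Brezis (see \cite{BiKaPi22,KaSt19}).
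These assumptions already fail for many linear operators on a Hilbert space.
Asking only for approximate solutions does not by itself help: by a theorem of Lin and Sternfeld \cite{LiSt85}, every noncompact closed convex subset of a Banach space has a Lipschitz self-map $F$ with $\inf_x\|x-F(x)\|>0$.
Approximate fixed points in the weak topology are easier to obtain \cite{BaKaLi12}, but they do not control this norm.

The aim of this note is to show that compactness of the range of a map can be replaced by compactness of its coefficients.
We consider continuous maps $F(x)=T(x)x+b(x)$, where the operators $T(x)$ and the vectors $b(x)$ stay in norm compact sets.
We prove that such a map has approximate fixed points whenever it sends a bounded closed convex set with nonempty interior into itself.
The closest earlier theory known to us is the degree for quasilinear Fredholm maps \cite{FiPe93,Sn72}, which would require the operators $I-T(x)$ to be Fredholm.
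We require nothing of the kind.
The idea is that, at the moment when the Fredholm property is lost along a homotopy, an infinite dimensional approximate kernel appears, and it can be used to carry an approximate solution to the boundary of the domain.

Two existence theorems for quasiequilibrium problems follow.
The first is a counterpart of the result of \cite{CaGi16} on bounded convex bodies of a Banach space, for constraint maps with compact coefficients in the above sense and under a uniform condition on the bifunction near the diagonal.
The second concerns convex problems with finitely many quadratic constraints and a quadratic bifunction on bounded subsets of a Hilbert space.
For these problems, under a uniform Slater condition, the conclusion sought in \cite{GePa11} is true without norm compactness, weak semicontinuity or monotonicity.
In particular the corresponding linear-quadratic generalized games have $\varepsilon$-equilibria, whatever the coupling between the players.
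Examples show that degree two cannot be replaced by degree three and that exact solutions may be missing.

\section{The results}\label{sect:results}

All spaces are real, $\E$ is a Banach space, $\Hi$ is a Hilbert space, and topological notions refer to the norm.
We write $B$ for the open unit ball, $\cl$ for the closure and $\partial$ for the boundary.
A {\em convex body} is a bounded closed convex set with nonempty interior.
A set-valued map $K$ is lower semicontinuous if $\{x:K(x)\cap O\ne\emptyset\}$ is open for each open set $O$, and $\fix K=\{x:x\in K(x)\}$.

Given $C\subseteq\E$, $K:C\rightrightarrows C$ and $f:C\times C\rightarrow\R$, the quasiequilibrium problem reads
\begin{equation}\label{eq:qep}
\mbox{find } x\in K(x) \mbox{ such that } f(x,y) \leq 0 \mbox{ for all } y\in K(x).
\end{equation}
Put $K_\varepsilon(x)=(K(x)+\varepsilon B)\cap C$.
Our starting point is the following result, contained in \cite[Theorem 2.4]{CaGi16}.
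\begin{theorem}\label{th:CaGi}
Let $C\subseteq\E$ be nonempty, convex and compact, and let $K$ be lower semicontinuous with nonempty convex images.
Suppose that $f(\cdot,y)$ is lower semicontinuous, $f(x,\cdot)$ is quasiconcave and $f(x,x)\le0$, for all $x,y\in C$.
Then for each $\varepsilon>0$ some $x\in\cl\fix K_\varepsilon$ satisfies $f(x,y)\le0$ for all $y\in K_\varepsilon(x)$.
\end{theorem}
On the ball of a Hilbert space, even a polynomial bifunction may have no approximate solution.
The next example is an explicit instance of the phenomenon of \cite{LiSt85}.
\begin{example}\label{ex:cubic}
Let $C$ be the closed unit ball of $\ell_2$, with basis $e_0,e_1,\ldots$, let $K(x)=C$ and define
\begin{displaymath}
G(x)=\frac18\,e_0+\sum_{i,j\ge0}x_ix_j\,e_{2^i3^j},\qquad f(x,y)=\langle G(x),y-x\rangle .
\end{displaymath}
Then $\|G(x)\|^2=\|x\|^4+1/64$, and $f$ is a continuous polynomial of degree three, affine in $y$ and zero on the diagonal.
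Fix $x\in C$ and put $y=G(x)/\|G(x)\|$.
We claim that $\|x-y\|\ge1/16$.
Otherwise $\|x\|\ge15/16$ and $\|G(x)\|\ge7/8$.
Since $2^i3^j>\max\{i,j\}$, the numbers $r_n=(\sum_{i<n}x_i^2)^{1/2}$ then satisfy
\begin{displaymath}
r_0=0,\qquad r_{n+1}\le\frac87\Big(r_n^2+\frac18\Big)+\frac1{16}.
\end{displaymath}
By induction $r_n\le1/2$ for all $n$, which contradicts $\|x\|\ge15/16$.
The claim gives
\begin{displaymath}
f(x,y)=\|G(x)\|(1-\langle x,y\rangle)\ge\tfrac12\|G(x)\|\,\|x-y\|^2\ge2^{-12}.
\end{displaymath}
\end{example}

Some structure is therefore needed in place of compactness.
We give the space of continuous affine maps $Ax=Tx+b$ from $\E$ to $\E$ the norm $\|T\|+\|b\|$.
\begin{definition}
A single-valued or set-valued map $F$ from $D\subseteq\E$ to $\E$ is {\em affinely compact} if there is a compact set $\Pc$ of continuous affine maps such that
\begin{displaymath}
F(x)\subseteq\{Ax:A\in\Pc\},\qquad\forall x\in D.
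\end{displaymath}
\end{definition}
Maps with relatively compact range are affinely compact, as one sees by using constant maps.
So are continuous affine maps, and maps made of finitely many such pieces.
The class is stable under sums, compositions, multiplication by bounded real functions and changes of origin.
Its members are bounded on bounded sets.

We need some standard facts on bounded operators $L:\E\to\E$ (see \cite[Chapter IV, \S5]{Ka76} or \cite[Section 2.c]{LiTz77}).
The operator $L$ is upper semi-Fredholm if it has finite dimensional kernel and closed range or, equivalently, if it is bounded below on some closed subspace of finite codimension.
In this case each bounded sequence $(y_n)$ with $(Ly_n)$ convergent has a convergent subsequence.
These operators form an open set, on which the index $\dim\ker L-{\rm codim\,}L\E$, possibly equal to $-\infty$, is locally constant.
Those with finite index are the Fredholm operators.

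The proof of Theorem \ref{th:CaGi} rests on continuous $\varepsilon$-minimizers over convex sets \cite{CaGi16,Ge05}.
We need such minimizers over a sphere.
The space $\R^m$ carries the norm $|s|=\sum_i|s_i|$.
\begin{lemma}\label{le:sphere}
Let $(L_s)_{s\in\R^m}$ be bounded operators on $\E$ with $\|L_s-L_{s'}\|\le\kappa|s-s'|$.
Let $\eta>0$ and let $S\subseteq\R^m$ be a compact set, each point of which is within distance $2\eta$ of some $s'$ such that $L_{s'}$ is not upper semi-Fredholm.
Then for every closed subspace $Z$ of finite codimension there is a continuous map $v:S\to Z$ such that
\begin{displaymath}
\|v(s)\|=1\quad\mbox{and}\quad\|L_sv(s)\|\le2^{m+1}(3\kappa+1)\eta,\qquad\forall s\in S.
\end{displaymath}
\end{lemma}
{\it Proof }
The covering dimension of $S$ is at most $m$.
Hence $S$ is covered by nonempty relatively open sets $S_1,\ldots,S_n$ of diameter at most $\eta$, no point belonging to more than $m+1$ of them.
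Let $(\alpha_i)$ be a subordinate partition of unity.
Pick $s^i$ within distance $3\eta$ of all points of $S_i$ such that $L_{s^i}$ is not upper semi-Fredholm.
We can then choose successively unit vectors $v_i$ and norm one functionals $v_i^*$ with
\begin{displaymath}
v_i\in Z\cap\bigcap_{j<i}\ker v_j^*,\qquad\|L_{s^i}v_i\|\le\eta,\qquad v_i^*(v_i)=1.
\end{displaymath}
The map $u(s)=\sum_i\alpha_i(s)v_i$ satisfies $\|L_su(s)\|\le(3\kappa+1)\eta$.
Applying $v_j^*$ to $u(s)$ we get $\alpha_j(s)\le\|u(s)\|+\sum_{i<j}\alpha_i(s)$, that is,
\begin{displaymath}
\sum_{i\le j}\alpha_i(s)\le\|u(s)\|+2\sum_{i<j}\alpha_i(s).
\end{displaymath}
Using this at the at most $m+1$ indices with $\alpha_j(s)>0$, we obtain $1\le2^{m+1}\|u(s)\|$.
It remains to set $v=u/\|u\|$.
\qed

What matters below is that the bound does not depend on $Z$.
Our main result is an approximate form of the Leray--Schauder alternative \cite{LeSc34}.
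\begin{theorem}\label{th:main}
Let $U\subseteq\E$ be a bounded open set containing the origin and let $F:\cl U\to\E$ be continuous and affinely compact.
Then for each $\varepsilon>0$ there exist $x\in\cl U$ and $t\in[0,1]$ such that
\begin{displaymath}
\|x-tF(x)\|<\varepsilon\qquad\mbox{and either}\quad t=1\quad\mbox{or}\quad x\in\partial U.
\end{displaymath}
\end{theorem}
{\it Proof }
Fix $R$ such that $\|x\|<R$ on $\cl U$.

{\it Step 1: finitely many parameters.}
By affine compactness there are continuous affine maps $A_ix=T_ix+b_i$, $i=1,\ldots,m$, such that the relatively open sets $\{x:\|F(x)-A_ix\|<\varepsilon/2\}$ cover $\cl U$.
Let $q=(q_1,\ldots,q_m):\cl U\to\R^m$ be a subordinate partition of unity, so that $|q(x)|=1$.
For $s\in\R^m$ put
\begin{displaymath}
L_s=I-\sum_is_iT_i,\qquad c_s=\sum_is_ib_i,
\end{displaymath}
and let $\kappa=\max_i\|T_i\|$.
For $x\in\cl U$ and $t\in[0,1]$ we have
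\begin{equation}\label{eq:reduction}
s=tq(x)\quad\Longrightarrow\quad\|x-tF(x)\|<\|L_sx-c_s\|+\varepsilon/2.
\end{equation}

Let $\Omega$ be the set of all $s$ such that $L_s$ is Fredholm of index zero.
It is open and contains $0$.
If $s\in\partial\Omega$ then $L_s$ is not upper semi-Fredholm: otherwise its index would be zero by local constancy, and $s$ would belong to $\Omega$.
Put $d(s)=\min\{1,\dist(s,\R^m\setminus\Omega)\}$, with $d=1$ if $\Omega=\R^m$.
Choose $\eta>0$ such that
\begin{equation}\label{eq:eta}
2\eta<d(0),\qquad 3R\cdot2^{m+1}(3\kappa+1)\eta<\varepsilon/2,
\end{equation}
and consider the compact subsets of $\Omega$
\begin{displaymath}
P=\{s:|s|\le2,\ d(s)\ge\eta\},\qquad S=\{s\in P:d(s)\le2\eta\}.
\end{displaymath}
Each point of $S$ is within distance $2\eta$ of a point of $\partial\Omega$.
The set $S$ may be empty.

{\it Step 2: a finite dimensional manifold.}
For a finite dimensional subspace $Y$ with quotient map $\pi:\E\to\E/Y$, surjectivity of $\pi L_s$ is an open condition on $s$, and it persists when $Y$ is enlarged.
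Since $P\subseteq\Omega$ is compact, we can fix such a $Y$, containing $b_1,\ldots,b_m$, and an open set $\Omega'$ with $P\subseteq\Omega'\subseteq\Omega$ such that $\pi L_s$ is onto for all $s\in\Omega'$.
For these $s$ the kernel of $\pi L_s$ has dimension $\dim Y$, because $L_s$ has index zero.
By the implicit function theorem
\begin{displaymath}
X=\{(s,y)\in\Omega'\times\E:L_sy\in Y\}
\end{displaymath}
is a smooth manifold of dimension $m+\dim Y$.

The sets $X_r=\{(s,y)\in X:s\in P,\ \|y\|\le r\}$ are compact.
Indeed, any sequence $(s^n,y_n)$ in $X_r$ has a subsequence along which $s^n\to s\in P$ and $L_{s^n}y_n$ converges in $Y$.
Then $L_sy_n$ converges, and so does a further subsequence of $(y_n)$.

In particular, the unit vectors $y$ such that $(s,y)\in X$ for some $s\in P$ form a compact set.
Take a finite $1/2$-net of this set and a norming functional for each point of the net.
Let $Z$ be the intersection of their kernels, with $Z=\E$ if the set is empty.
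If $(s,y)\in X$, $s\in P$ and $z\in Z$, then $\|y+z\|\ge\|y\|/2$, and therefore
\begin{equation}\label{eq:angle}
\|z\|\le3\|y+z\|.
\end{equation}

{\it Step 3: moving along the approximate kernel.}
Let $v:S\to Z$ be given by Lemma \ref{le:sphere} and define $w:P\to Z$ by
\begin{displaymath}
w(s)=\left\{\begin{array}{ll}
3R\,(2-d(s)/\eta)\,v(s) & \mbox{ if } s\in S\\
0 & \mbox{ if } s\in P\setminus S.
\end{array}\right.
\end{displaymath}
This map is continuous, $w(0)=0$ and $\|w(s)\|\le3R$.
By (\ref{eq:eta}),
\begin{equation}\label{eq:small}
\|L_sw(s)\|<\varepsilon/2,\qquad\forall s\in P.
\end{equation}
The set
\begin{displaymath}
W=\{(s,y)\in X:|s|<2,\ d(s)>\eta,\ y+w(s)\in U\}
\end{displaymath}
is open in $X$, contains $(0,0)$ and lies in $X_{4R}$.
Thus its closure and its boundary in $X$ are compact.
At a point $(s,y)\in\cl W$ we have $y+w(s)\in\cl U$, so $\|w(s)\|<3R$ by (\ref{eq:angle}).
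Hence $d(s)>\eta$ on the whole of $\cl W$.

Define $\Phi:[0,1]\times\cl W\to\R^m\times Y$ by
\begin{displaymath}
\Phi(t,s,y)=\big(s-tq(y+w(s)),\ L_sy-c_s\big).
\end{displaymath}
Suppose that $\Phi(t,s,y)=0$ and put $x=y+w(s)$.
Then $s=tq(x)$ and $L_sx-c_s=L_sw(s)$, so $\|x-tF(x)\|<\varepsilon$ by (\ref{eq:reduction}) and (\ref{eq:small}).
Moreover $|s|\le1$ and $d(s)>\eta$, so $(s,y)\in\partial W$ forces $x\in\partial U$.
It is therefore enough to find a zero of $\Phi$ in the compact set
\begin{displaymath}
\Gamma=(\{1\}\times\cl W)\cup([0,1]\times\partial W).
\end{displaymath}

{\it Step 4: a parity argument.}
Assume that there is no such zero.
In the definition of $\Phi$, replace $q(y+w(s))$ by a smooth map on $X$ which is uniformly close to it on $\cl W$.
If the approximation is good enough, the resulting smooth map $\widetilde\Phi$ stays away from zero on $\Gamma$, while still
\begin{displaymath}
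\widetilde\Phi(0,s,y)=(s,L_sy-c_s).
\end{displaymath}
Let $(\sigma,\xi)\in\R^m\times Y$ be close enough to zero.
Then $(\sigma,\xi)\notin\widetilde\Phi(\Gamma)$ and $L_\sigma$ is invertible.
Hence $(\sigma,\xi)$ has exactly one preimage with $t=0$, given by $s=\sigma$ and $y=L_\sigma^{-1}(\xi+c_\sigma)$, and this pair $(s,y)$ belongs to $W$.
By Sard's theorem we may take $(\sigma,\xi)$ to be a regular value both of $\widetilde\Phi$ and of its restriction to $t\in\{0,1\}$.
Its preimage in $[0,1]\times W$ is then a compact one dimensional manifold with exactly one boundary point.
No such manifold exists (see \cite{Mi65}).
\qed

\begin{corollary}\label{co:fixed}
Let $C\subseteq\E$ be a convex body and let $F,V:C\to\E$ be continuous and affinely compact.
\begin{description}
\item[{\rm (a)}] If $F(\partial C)\subseteq C$, then $\inf_{x\in C}\|x-F(x)\|=0$.
\item[{\rm (b)}] If $\E$ is a Hilbert space, $0$ is interior to $C$ and $\langle V(x),x\rangle\le0$ on $\partial C$, then $\inf_{x\in C}\|V(x)\|=0$.
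\end{description}
\end{corollary}
{\it Proof }
After a change of origin in case (a), we have $rB\subseteq C$ for some $r>0$.
In case (b) take $F=I+V$.
Let $x$ and $t$ be given by Theorem \ref{th:main}, with $U$ the interior of $C$.
We check that $(1-t)r<\varepsilon$, and for this we may assume $t<1$ and $x\in\partial C$.
In case (a) the open ball $tF(x)+(1-t)rB$ lies in $C$, so it does not contain $x$.
In case (b) we have $\langle x-tF(x),x\rangle\ge(1-t)\|x\|^2\ge(1-t)r\|x\|$.
In both cases $(1-t)r\le\|x-tF(x)\|<\varepsilon$.
Consequently $\|x-F(x)\|\le\varepsilon(1+\sup_C\|F\|/r)$, and $\varepsilon$ is arbitrary.
\qed

\begin{remark}
When $F$ has relatively compact range, passing to the limit in Theorem \ref{th:main} gives the classical alternative.
The reduction to the manifold $X$ and the count modulo two are the usual tools of Fredholm degree theory \cite{FiPe93,Sm65}.
Finding approximate eigenvectors at the boundary of a spectrum is also a classical idea; see \cite{FuMaVi78} for a nonlinear version.
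The new ingredient is the correction $w$, which makes it unnecessary to assume that the homotopy remains Fredholm.
\end{remark}

\begin{remark}
Assertion (a), applied to $I$ minus the retraction, shows that no continuous retraction of a closed ball onto its sphere is affinely compact.
Compactness of the linear parts in the strong operator topology would not suffice, as a familiar type of construction shows.
On $L^2(0,1)$ let $(T_\rho x)(s)=x(s/\rho)$ for $s<\rho$ and $(T_\rho x)(s)=0$ otherwise.
The family $(T_\rho)_{\rho\in[0,1]}$ is strongly continuous.
The continuous map $V(x)=-T_\rho x-{\bf 1}_{(\rho,1)}$, where $\rho=\|x\|$, equals $-x$ on the unit sphere, and yet $\|V(x)\|^2=\rho^3+1-\rho\ge1/2$ on the ball.
We do not know whether, for self-maps of $C$, Assertion (a) remains true when $C$ has empty interior.
\end{remark}

We now return to (\ref{eq:qep}).
Our first application follows the selection scheme of \cite{CaGi16}, with Corollary \ref{co:fixed} in the place of Schauder's theorem.
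\begin{theorem}\label{th:banach}
Let $C\subseteq\E$ be a convex body and let $K:C\rightrightarrows C$ be lower semicontinuous and affinely compact, with nonempty convex images.
Suppose that
\begin{description}
\item[{\rm (i)}] $f(\cdot,y)$ is lower semicontinuous for each $y\in C$;
\item[{\rm (ii)}] $f(x,\cdot)$ is quasiconcave for each $x\in C$;
\item[{\rm (iii)}] for each $\varepsilon>0$ there is $\delta>0$ such that $f(x,y)\le\varepsilon$ whenever $\|x-y\|<\delta$.
\end{description}
Then for each $\varepsilon>0$ some $x\in\cl\fix K_\varepsilon$ satisfies $f(x,y)\le\varepsilon$ for all $y\in K(x)$.
\end{theorem}
{\it Proof }
We may assume that $rB\subseteq C\subseteq RB$ with $r>0$, and that the compact set $\Pc$ associated with $K$ is convex.
Put $D=\cl\fix K_\varepsilon$, take $\delta$ from (iii) and fix $\rho>0$ with $\rho(3+R/r)<\min\{\varepsilon,\delta\}$.

Suppose that the assertion is false.
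For every $z\in C$ choose $y_z\in K(z)$, in such a way that $f(z,y_z)>\varepsilon$ when $z\in D$, and choose $A_z\in\Pc$ with $A_zz=y_z$.
There is an open neighbourhood $U_z$ of $z$ in $C$ such that, for all $x\in U_z$,
\begin{displaymath}
\|A_zx-y_z\|<\rho,\qquad y_z\in K(x)+\rho B,\qquad f(x,y_z)>\varepsilon\ \mbox{ if }x\in D.
\end{displaymath}
For the last property we use (i) if $z\in D$, and we take $U_z$ disjoint from $D$ otherwise.
Let $(\alpha_z)$ be a locally finite partition of unity subordinate to $(U_z)$ and set
\begin{displaymath}
\varphi(x)=\sum_z\alpha_z(x)y_z,\qquad F(x)=\sum_z\alpha_z(x)A_zx.
\end{displaymath}
Then $\varphi(x)\in K_\rho(x)$ on $C$, and $f(x,\varphi(x))>\varepsilon$ on $D$ by (ii).
The map $F$ is continuous and affinely compact, and $\|F(x)-\varphi(x)\|<\rho$.
Since $C+\rho B\subseteq(1+\rho/r)C$, the map $F_0=F/(1+\rho/r)$ sends $C$ into $C$, and it differs from $F$ by at most $\rho R/r$.
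Corollary \ref{co:fixed} gives $x\in C$ with $\|x-F_0(x)\|<\rho$, hence $\|x-\varphi(x)\|<\rho(2+R/r)$.
Therefore $x\in\fix K_\varepsilon\subseteq D$, while $f(x,\varphi(x))\le\varepsilon$ by (iii).
This is a contradiction.
\qed

In Theorem \ref{th:banach} the set $K(C)$ need not be relatively compact, but each single image is.
To treat constraint sets such as balls we put affine compactness on the gradients of the data instead.

A {\em quadratic function} on a Hilbert space has the form $\langle Qx,x\rangle+\langle a,x\rangle+\beta$, where $Q$ is a bounded operator, possibly zero.
A function is of {\em quadratic type} if it equals $\Psi(p_1,\ldots,p_k)$ with $p_1,\ldots,p_k$ quadratic and $\Psi\in C^1(\R^k)$.
A {\em quadratic set} is a nonempty bounded set
\begin{displaymath}
C=\{x\in\Hi:h_k(x)\le0,\ k=1,\ldots,l\}
\end{displaymath}
with $h_1,\ldots,h_l$ convex and quadratic.
Finite products of closed balls are quadratic sets.
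Bounded linear equations $Lx=c$ between Hilbert spaces may be among the constraints, since they can be written as $\|Lx-c\|^2\le0$.
\begin{lemma}\label{le:vi}
Let $C\subseteq\Hi$ be a quadratic set and let $G:C\to\Hi$ be continuous and affinely compact.
Then for each $\varepsilon>0$ there is $x\in C$ such that $\langle G(x),y-x\rangle\le\varepsilon$ for all $y\in C$.
\end{lemma}
{\it Proof }
We use induction on $l$.
If $l=0$, boundedness forces $\Hi=\{0\}$.

Suppose first that no point satisfies all the inequalities strictly.
By separation in $\R^l$ there are $\mu_k\ge0$, with $\mu_l>0$ after relabelling, such that $h=\sum_k\mu_kh_k\ge0$ on $\Hi$.
Both $h$ and $h_l$ vanish on $C$.
The zeros of $h$ are its minimizers, so they form the closed affine subspace $\Hi_0=\{x:\nabla h(x)=0\}$.
On $\Hi_0$ the function $\mu_lh_l=-\sum_{k<l}\mu_kh_k$ is both convex and concave.
Hence $\Hi_1=\{x\in\Hi_0:h_l(x)=0\}$ is a closed affine subspace containing $C$, in which $C$ is described by $l-1$ inequalities.
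Move the origin into $\Hi_1$ and apply the induction hypothesis to the orthogonal projection of $G$ onto $\Hi_1$.

In the remaining case we may assume that $h_k(0)\le-2\sigma<0$ for all $k$.
Then $C$ is a convex body with $0$ in its interior.
Let $\Delta$ be its diameter and let $M>0$ bound $\langle G(x),x\rangle$ on $C$.
For $0<\tau\le\sigma$ put
\begin{displaymath}
\lambda_k(x)=\frac{M}{\sigma\tau}\max\{h_k(x)+\tau,0\},\qquad V(x)=G(x)-\sum_k\lambda_k(x)\nabla h_k(x).
\end{displaymath}
The gradients $\nabla h_k$ are affine, so $V$ is continuous and affinely compact on $C$.
If $\lambda_k(x)>0$, convexity gives
\begin{equation}\label{eq:active}
\langle\nabla h_k(x),y-x\rangle\le h_k(y)+\tau,\qquad\forall y\in\Hi.
\end{equation}
Taking $y=0$ we obtain
\begin{equation}\label{eq:inward}
\langle V(x),x\rangle\le M-\sigma\sum_k\lambda_k(x),\qquad\forall x\in C.
\end{equation}
At a point of $\partial C$ some $h_k$ vanishes, so the right-hand side of (\ref{eq:inward}) is nonpositive.
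By Corollary \ref{co:fixed} there is $x\in C$ with $\|V(x)\|\le\tau$.
At this point (\ref{eq:inward}) gives $\sum_k\lambda_k(x)\le(M+\tau\Delta)/\sigma$, and then (\ref{eq:active}) gives
\begin{displaymath}
\langle G(x),y-x\rangle\le\tau\Delta+\tau(M+\tau\Delta)/\sigma,\qquad\forall y\in C.
\end{displaymath}
This is at most $\varepsilon$ when $\tau$ is small.
\qed

The moving constraints can now be handled by penalization, a common device for quasivariational problems \cite{BiKaPi22,KaSt19}.
\begin{theorem}\label{th:quadratic}
Let $C\subseteq\Hi$ be a quadratic set, let $f,g_1,\ldots,g_n$ be of quadratic type on $\Hi\times\Hi$ and put
\begin{displaymath}
K(x)=\{y\in C:g_j(x,y)\le0,\ j=1,\ldots,n\}.
\end{displaymath}
Suppose that, for each $x\in C$,
\begin{description}
\item[{\rm (i)}] $f(x,\cdot)$ is concave on $C$ and $f(x,x)\le0$;
\item[{\rm (ii)}] every $g_j(x,\cdot)$ is convex on $C$ and $K(x)\ne\emptyset$.
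\end{description}
Then
\begin{description}
\item[{\rm (a)}] for each $\varepsilon>0$ there is $x_\varepsilon\in C$ such that $g_j(x_\varepsilon,x_\varepsilon)\le\varepsilon$ for all $j$ and
\begin{displaymath}
f(x_\varepsilon,y)\le\varepsilon,\qquad\forall y\in K(x_\varepsilon);
\end{displaymath}
\item[{\rm (b)}] one can take $x_\varepsilon\in\fix K$, provided that there is $\sigma>0$ such that for each $x\in C$ some $y\in C$ satisfies $g_j(x,y)\le-\sigma$ for all $j$.
\end{description}
\end{theorem}
{\it Proof }
Let $G(x)$ and $G_j(x)$ be the gradients of $f(x,\cdot)$ and $g_j(x,\cdot)$ at $x$.
By the chain rule, each of these maps is a finite sum of continuous affine maps multiplied by continuous real functions which are bounded on $C$.
So they are continuous and affinely compact on $C$.
Let $M$ bound $|\langle G(x),y-x\rangle|$ on $C\times C$, and notice that $f(x,y)\le\langle G(x),y-x\rangle$ by (i).

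Given $N>0$ and $\tau\ge0$, put $\lambda_j(x)=N\max\{g_j(x,x)+\tau,0\}$.
These functions are continuous and bounded on $C$, so Lemma \ref{le:vi} applies to $G-\sum_j\lambda_jG_j$.
Together with (ii), it gives $x\in C$ such that
\begin{equation}\label{eq:penalty}
\langle G(x),y-x\rangle\le\frac\varepsilon2+\sum_j\lambda_j(x)\big(g_j(x,y)-g_j(x,x)\big),\qquad\forall y\in C.
\end{equation}

(a) Take $\tau=0$ and $N=(M+\varepsilon)/\varepsilon^2$.
For $y\in K(x)$, inequality (\ref{eq:penalty}) yields
\begin{displaymath}
\langle G(x),y-x\rangle+N\sum_j\max\{g_j(x,x),0\}^2\le\varepsilon/2.
\end{displaymath}
Hence $f(x,y)\le\varepsilon$.
Since $K(x)\ne\emptyset$ and the first term is at least $-M$, we also get $g_j(x,x)\le\varepsilon$.

(b) Put $\Lambda=2(M+\varepsilon)/\sigma$, choose $0<\tau\le\min\{\sigma/2,\varepsilon/(2\Lambda)\}$ and take $N=\Lambda/\tau$.
We have $-g_j(x,x)<\tau$ whenever $\lambda_j(x)>0$.
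Therefore (\ref{eq:penalty}), evaluated at a point $y$ with $g_j(x,y)\le-\sigma$ for all $j$, gives $\sum_j\lambda_j(x)\le\Lambda$.
In particular $N(g_j(x,x)+\tau)\le\Lambda=N\tau$ for all $j$, that is, $x\in K(x)$.
Finally, for $y\in K(x)$ inequality (\ref{eq:penalty}) gives $f(x,y)\le\varepsilon/2+\tau\Lambda\le\varepsilon$.
\qed

Consider now a generalized game with finitely many players.
Player $i$ minimizes a cost $\theta_i(\cdot,x_{-i})$ over
\begin{displaymath}
K_i(x_{-i})=\{y_i\in C_i:g_{ij}(y_i,x_{-i})\le0,\ j=1,\ldots,n_i\},
\end{displaymath}
where $x_{-i}$ collects the strategies of the others and $n_i=0$ is allowed.
A point $x\in C=\prod_iC_i$ is an $\varepsilon$-equilibrium if, for each $i$, we have $x_i\in K_i(x_{-i})$ and $\theta_i(x)\le\theta_i(y_i,x_{-i})+\varepsilon$ for all $y_i\in K_i(x_{-i})$.
\begin{corollary}\label{co:games}
Let each $C_i$ be a quadratic set in a Hilbert space.
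Let the functions $\theta_i$ and $g_{ij}$ be of quadratic type and, on $C$, convex in the variable of player $i$.
Suppose that there is $\sigma>0$ such that, for all $x\in C$ and all $i$, some $y_i\in C_i$ satisfies $g_{ij}(y_i,x_{-i})\le-\sigma$ for all $j$.
Then the game has an $\varepsilon$-equilibrium for each $\varepsilon>0$.
\end{corollary}
{\it Proof }
Apply Assertion (b) of Theorem \ref{th:quadratic} to $K(x)=\prod_iK_i(x_{-i})$ and to the Nikaido--Isoda bifunction $f(x,y)=\sum_i(\theta_i(x)-\theta_i(y_i,x_{-i}))$.
The resulting point $x$ belongs to $K(x)$, so we may test with $y=(y_i,x_{-i})$ for any $y_i\in K_i(x_{-i})$.
\qed

For instance, every two-player game with bounded bilinear costs on two closed Hilbert balls has $\varepsilon$-equilibria.
Weak compactness and separate weak continuity alone do not explain this.
Indeed, games on compact convex sets with bounded separately continuous payoffs, affine in each player's own strategy, may lack approximate equilibria \cite{Le20}.

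Two examples show the limits of Theorem \ref{th:quadratic}.
The first concerns the degree.
Example \ref{ex:cubic} rules out a cubic bifunction, and a single cubic constraint has the same effect.
With $G$ as in that example, take $C=\cl B\times[-1,1]\subseteq\ell_2\times\R$ and
\begin{displaymath}
f((x,s),(y,t))=t-s,\qquad g((x,s),(y,t))=t-\langle G(x),y-x\rangle.
\end{displaymath}
Both functions are affine in $(y,t)$, and the choice $(y,t)=(x,-1)$ gives the Slater condition with $\sigma=1$.
A point $(x,s)$ as in Assertion (a) would satisfy $s\le\varepsilon$.
Since $K(x,s)$ contains a point with $t=2^{-12}$, it would also satisfy $2^{-12}-s\le\varepsilon$.
So no such point exists for $\varepsilon<2^{-13}$.

The second shows that $\varepsilon$ cannot be taken equal to zero.
Let $K(x)=C$ be the closed unit ball of $L^2(0,1)$ and let
\begin{displaymath}
f(x,y)=\langle G(x),y-x\rangle,\qquad G(x)(s)=s\,x(s)+\frac{1-s}2.
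\end{displaymath}
A solution of (\ref{eq:qep}) satisfies $G(x)=\mu x$ with $\mu\ge0$ and $\mu(1-\|x\|)=0$, whence $x(s)=(1-s)/(2(\mu-s))$.
For $\mu<1$ this function is not square integrable, and for $\mu\ge1$ its norm is at most $1/2$.
Thus there is no solution.
On the other hand, let $x_n=1/2+\beta_n{\bf 1}_{(1-1/n,1)}$, with $\beta_n>0$ chosen so that $\|x_n\|=1$.
Then $\|G(x_n)-x_n\|\le2/n$, and so $f(x_n,y)\le4/n$ for all $y\in C$.

\end{document}
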